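# GENERALIZED TIKHONOV REGULARIZATION WITH AN INF-COMPACT STABILIZER: WELL-POSEDNESS WITHOUT CONVEXITY AND OPTIMAL EXCEPTIONAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be an inf-compact function on a Hausdorff space whose points are separated by countably many continuous functions. We construct a correction $h_\epsilon$, Lipschitz in $\epsilon$ and tending to zero as fast as one wishes, with the following property. For every proper lower semicontinuous $f$ bounded below, the minimization of $f+\epsilon g+h_\epsilon$ is Tikhonov well-posed for all but countably many $\epsilon\in(0,1)$. The correction does not depend on $f$.

For continuous data on a compact metric space containing a nondegenerate continuum other than an arc, we determine the exact cost of more smoothness in $\epsilon$. In the class $C^{1,\omega}$, with $\omega$ concave, the smallest translation invariant $\sigma$-ideal to which the exceptional sets can be confined is generated by the sets of finite $\omega$-variation. In particular, on such spaces a $C^1$ correction always fails on a Cantor set for some $f$, the optimal Hausdorff dimension in the class $C^{1,\alpha}$ is $\alpha$, and a $C^{1,1}$ correction always fails on an interval for some $f$.

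*2020 Mathematics Subject Classification:* 49K40, 90C26, 90C31, 49J45, 28A78.

*Key words:* generalized regularization, Tikhonov well-posedness, nonconvex minimization, variational principles, exceptional sets, saddle functions.

## 1. Introduction

Regularization replaces an ill-posed minimization problem by nearby problems which have a unique solution attracting all their minimizing sequences [7]. For convex lower semicontinuous functions on a Hilbert space, the single term $\epsilon\|x\|^2$ does this for every objective $f$ and every $\epsilon>0$. Without convexity it may fail for all small $\epsilon$. In the plane, $(\|x\|^2-1)^2+\epsilon\|x\|^2$ has a circle of minimizers whenever $\epsilon<2$.

Mentagui [13] considers, in a general Hausdorff space, the generalized regularizations
$$F_\epsilon=f+\epsilon g+h_\epsilon .$$
He shows that a negligible term $h_\epsilon$ affects neither the selection of solutions by $g$ nor the first order development of the minimum [13, Theorem 3.2]. He proves well-posedness of $F_\epsilon$ for convex data in reflexive spaces, and observes that $h_\epsilon$ may supply hypotheses which $f$ and $g$ lack [13, Theorem 5.2, Remark 5.3]. This suggests a question which, to our knowledge, has not been considered.

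*Can the negligible term be chosen once and for all, so that it stabilizes every objective $f$, convex or not?*

Some values of $\epsilon$, depending on $f$, must be excluded, since $f$ may cancel the regularization at any given value. The problem is to find how few.

The classical variational principles fix $f$ and let the perturbation range over a large space. They show that the good perturbations form a residual set [4, 5, 8, 18], or have a $\sigma$-porous complement [6]. See [10] for a survey and [9] for recent work on supinf problems. On a compact metric space $X$, Zajíček's theorem [19] covers the bad perturbations in $C(X)$ by countably many d.c. hypersurfaces. Morris [14] proves a related prevalence theorem. From such results one obtains a probability measure on perturbations which suits every $f$, and hence a measurable one-parameter family which works almost everywhere. That argument gives neither countable exceptional sets nor Lipschitz dependence on the parameter.

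We answer the question when $g$ is inf-compact, countably many continuous functions separate the points of $X$, and $f$ is proper, lower semicontinuous and bounded below. The central result (Theorem 3.1) gives a correction with countable exceptional sets, and also smoother corrections with larger exceptional sets. Theorem 4.3 shows that these sets are optimal for every concave modulus of smoothness. It applies to continuous data on a compact metric space containing a nondegenerate continuum other than an arc, for example a disc. For such spaces the main cases are as follows.

| Regularity of $h_\epsilon$ in $\epsilon$ | Exceptional set, for the best $h$ and the worst $f$ |
|---|---|
| Lipschitz | countable |
| $C^1$ | contains a Cantor set |
| $C^{1,\alpha}$, $0<\alpha<1$ | Hausdorff dimension exactly $\alpha$ |
| $C^{1,1}$ | contains an interval |

The last line includes the corrections $\epsilon^2g_2+\dots+\epsilon^ng_n$ considered in [13], when the $g_i$ are continuous.

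Three known ideas lie behind the proofs. The first is the twist condition of optimal transport [11], which deduces uniqueness from the injectivity of $x\mapsto\partial_\epsilon F_\epsilon(x)$. For smooth costs in unequal dimensions, whole level sets of this map may consist of minimizers [12], and our lower bound develops this phenomenon. The second is Milutin's representation of points by measures on a Cantor set [17]. The third is the measurement of sets by their gap sums, due to Besicovitch and Taylor [2] and used by Bates and Norton [1] for sets of critical values. A continuous real function cannot be injective on a disc, and our main step is to construct a quantitative substitute for the twist condition (Lemma 3.6).

Section 2 fixes the notation. The correction is constructed in Section 3 and shown to be optimal in Section 4. Section 5 treats nonconvex problems in reflexive spaces and discusses the need for our hypotheses. Section 6 gives a version for saddle functions.

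## 2. Notations and preliminaries

Let $X$ be a nonempty Hausdorff space. We denote by $\mathcal F(X)$ the set of proper, sequentially lower semicontinuous functions $f:X\to\mathbb R\cup\{+\infty\}$ which are bounded below. A closed constraint set can be included in $f$ through its indicator function.

The problem $(F,X)$ of minimizing $F$ on $X$ is *Tikhonov well-posed* if it has a unique minimizer and every minimizing sequence converges to it. A function $g:X\to\mathbb R$ is *inf-compact* if all the sets $\{g\le\lambda\}$ are compact. It is then lower semicontinuous (lsc) and bounded below. Given $g$ and $(h_\epsilon)$, the *exceptional set* of $f$ is
$$E(f)=\{\epsilon\in(0,1):\ (f+\epsilon g+h_\epsilon,X)\text{ is not Tikhonov well-posed}\}.$$

A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The quotient $\omega(t)/t$ is nonincreasing, so it is either bounded or tends to $+\infty$ as $t\to0$. We allow a jump at $0$, as for the modulus $\omega_0$ equal to $1$ on $(0,\infty)$.

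**Definition 2.1.** A family $(R_t)$ of real functions on $X$, indexed by a compact interval, is *of class $C^{1,\omega}$* if there are a function $u$ and a constant $L>0$ such that, for all $s,t,x$,
$$R_t(x)-R_s(x)=\int_s^tu(\tau,x)\,d\tau,\qquad |u(t,x)-u(s,x)|\le L\,\omega(|t-s|).$$
For $\omega(t)=t^\alpha$ we write $C^{1,\alpha}$.

**Definition 2.2.** The *$\omega$-variation* of a set $E\subset\mathbb R$ is
$$V_\omega(E)=\sup\Big\{\sum_{i=1}^N\omega(t_i-t_{i-1}):\ t_0<\dots<t_N,\ t_i\in E\Big\},$$
with the value $0$ if $E$ has at most one point. A set is *$\omega$-thin* if it is a countable union of sets of finite $\omega$-variation.

**Lemma 2.3.**

(i) *If $\omega(0+)>0$, the $\omega$-thin sets are the countable sets. If $\omega(t)/t$ is bounded, every set is $\omega$-thin.*

(ii) *If $\omega(t)/t\to+\infty$ as $t\to0$, the $\omega$-thin sets are Lebesgue null and meagre. If $\omega(t)=t^\alpha$, their Hausdorff dimension is at most $\alpha$.*

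(iii) *Let $E$ be a symmetric Cantor set whose $n$-th generation consists of $2^n$ intervals of length $\ell_n$, where $\ell_{n+1}<\ell_n/2$ and $2^n\ell_n\to0$. Then $V_\omega(E)\le\sum_{n\ge0}2^n\omega(\ell_n)$.*

*Proof.* (i) In the first case only finite sets have finite variation. In the second case all bounded sets do.

(ii) An $r$-separated subset of $E$ has at most $1+V_\omega(E)/\omega(r)$ points. Hence that many closed intervals of length $2r$ cover $\overline E$. Let $r\to0$.

(iii) Since $E$ is null, the distance $\ell$ between two of its points is the sum of the lengths $b_j$ of the gaps between them. Thus $\omega(\ell)=\sum b_j\,\omega(\ell)/\ell\le\sum\omega(b_j)$. It remains to sum over all gaps. □

## 3. A generalized regularization independent of the objective

In this section we prove the positive result. We first show its mechanism in a simple case.

Let $X$ be compact metric and $g=0$. Choose continuous functions $\phi_k:X\to[0,1]$ such that any two distinct points receive the values $0$ and $1$ from some $\phi_k$, and put
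$$R_\epsilon(x)=\sum_k3^{-k}\min(\epsilon,\phi_k(x)).$$
For $f\in\mathcal F(X)$, the function $w(\epsilon)=\min_X(f+R_\epsilon)$ is concave, so it is differentiable outside a countable set. Let $\epsilon\in(0,1)$ be a point of differentiability and $x$ a minimizer of $f+R_\epsilon$. The concave function $t\mapsto f(x)+R_t(x)$ touches $w$ from above at $\epsilon$. Hence
$$w'(\epsilon)=\sum_k3^{-k}\,\mathbf 1[\phi_k(x)>\epsilon],$$
and the digits of this number determine $x$.

The general theorem also accommodates a prescribed $g$, a prescribed decay and a prescribed smoothness.

**Theorem 3.1.** *Let $X$ be a Hausdorff space and $g:X\to\mathbb R$. Assume that*

$(A_1)$ *countably many continuous real functions separate the points of $X$;*

$(A_2)$ *$g$ is inf-compact.*

*Let $\omega$ be a modulus with $\omega(t)/t\to+\infty$ as $t\to0$, and let $\eta:(0,1]\to(0,\infty)$ be nondecreasing. Then there is a family $(h_\epsilon)_{0\le\epsilon\le1}$ of class $C^{1,\omega}$ with the following properties.*

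(1) *$h_0=0$, $|h_\epsilon|\le\epsilon\,\eta(\epsilon)$ and $|h_\epsilon-h_{\epsilon'}|\le|\epsilon-\epsilon'|$ on $X$.*

(2) *Each $\epsilon g+h_\epsilon$ is lsc, and $h$ is jointly continuous if $g$ is continuous. If the functions in $(A_1)$ are Lipschitz for some metric $\rho$ on the set $X$, one can also require*
$$|h_\epsilon(x)-h_\epsilon(x')|\le30\,\epsilon\,\big(\rho(x,x')+|g(x)-g(x')|\big).$$

(3) *For every $f\in\mathcal F(X)$, the function $F_\epsilon=f+\epsilon g+h_\epsilon$ attains its minimum for all $\epsilon\in(0,1)$, and $E(f)$ is $\omega$-thin. If $\epsilon\in(0,1)\setminus E(f)$ and $x_\epsilon$ is the minimizer, then every minimizing sequence $(x_j)$ also satisfies $g(x_j)\to g(x_\epsilon)$.*

*In particular, for $\omega=\omega_0$ all the sets $E(f)$ are countable.*

**Remark 3.2.** With $\eta(\epsilon)=e^{-1/\epsilon}$, the minima of $F_\epsilon$ and of $f+\epsilon g$ differ by less than $e^{-1/\epsilon}$. The correction is then invisible in every asymptotic development of the minimum in powers of $\epsilon$.

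We now give the construction. Replacing $\eta(t)$ by $\min(\eta(t),t)$, we assume that $\eta(t)\le t$.

*Step 1. Coding the points.* Compose the functions in $(A_1)$ with the maps $\mathbb R\to[0,1]$ which equal $0$ on $(-\infty,a]$, equal $1$ on $[b,\infty)$ and are affine on $[a,b]$, for rational $a<b$. We obtain continuous functions $\phi_0,\phi_1,\dots$ such that, whenever $x\ne x'$, there is $k$ with $\{\phi_k(x),\phi_k(x')\}=\{0,1\}$. In the Lipschitz case of (2) we insert zero functions in the list, so that $\phi_k$ is $k$-Lipschitz.

For $i\ge1$, let $k(i)$ be the exponent of $2$ in $i$. The topology of $Q=[0,1]^{\{0,1,\dots\}}$ is given by the metric
$$d(z,z')=\sum_{i\ge1}10^{-i}|z_{k(i)}-z'_{k(i)}|.$$
The map $\Phi=(\phi_k)_k:X\to Q$ is continuous and injective. For $z\in Q$, $\xi\in(0,1)$ and $n\ge1$, set
$$c(z,\xi)=\sum_{i\ge1}10^{-i}\,\mathbf 1[z_{k(i)}>\xi],\qquad Z_n(z)=\{c(z,\xi):0<\xi<1\}+10^{-n}\mathbb Z .$$
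Note that $Z_n(z)\subset Z_{n+1}(z)$.

**Lemma 3.3.** *If $x\ne x'$, there is $\gamma\in(0,1)$ such that, for every $n$, the distance between $Z_n(\Phi(x))$ and $Z_n(\Phi(x'))$ is at least $\gamma10^{-n}$.*

*Proof.* Choose $k$ with $\{\phi_k(x),\phi_k(x')\}=\{0,1\}$. For any $\xi,\xi'$, the number $10^n\big(c(\Phi(x),\xi)-c(\Phi(x'),\xi')\big)$ is congruent modulo $1$ to $\sum_{j\ge1}e_j10^{-j}$, where $e_j\in\{-1,0,1\}$ is the difference of the digits of rank $n+j$.

Some $j\le2^{k+1}$ satisfies $k(n+j)=k$, and then $e_j\neq0$. Considering the first nonzero $e_j$, we see that the absolute value of the sum lies between $\gamma=\frac89\,10^{-2^{k+1}}$ and $\frac19$. □

*Step 2. Elementary staircases.* Let $\lfloor p\rfloor_{n,c}$ be the largest point of $c+10^{-n}\mathbb Z$ not exceeding $p$, and put
$$A_n(z,p)=\int_0^1\lfloor p\rfloor_{n,c(z,\xi)}\,d\xi .$$
The function $A_n(z,\cdot)$ is nondecreasing, right continuous, and constant on every interval disjoint from $Z_n(z)$. Moreover,
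$$p-10^{-n}\le A_n(z,p)\le p,\qquad A_n(z,p+10^{-n})=A_n(z,p)+10^{-n}.\tag{3.1}$$

*Step 3. Weights.* For $n\ge1$, let
$$\lambda_n=\inf\{t>0:\omega(t)\ge10^{-n}\},\qquad\theta_n=10^n\lambda_n.$$
Then $\lambda_n\le10^{-n}$ and
$$\omega(t)\ge10^{-n}\ \text{ if }t>\lambda_n,\qquad\omega(t)\le10^{-n}\ \text{ if }t\le\lambda_n.\tag{3.2}$$
Either $\lambda_n=0$ or $\theta_n=\lambda_n/\omega(\lambda_n)$. By the hypothesis on $\omega$, the sequence $(\theta_n)$ is therefore nonincreasing, lies in $[0,1]$ and tends to $0$. Next let
$$\delta_n=\sup\Big(\{1/n\}\cup\{t\in(0,1]:\eta(t)<10^{1-n}\}\Big).$$
This sequence is also nonincreasing with limit $0$, and $\delta_1=1$. For $t\in(0,1]$ define
$$\sigma_n(t)=\max\Big\{\theta_n,\ \min\big(1,(2\delta_n/t-1)_+\big)\Big\},\qquad m_n(t)=\sigma_n(t)-\sigma_{n+1}(t)\ge0 .$$
We have $\sigma_1=1$ and $\sum_{j\ge n}m_j=\sigma_n$. The function $\sigma_n$ is $2n$-Lipschitz, because $\delta_n\ge1/n$. Finally,
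$$m_n(t)>0\ \Rightarrow\ t>\delta_{n+1}\ \Rightarrow\ 10^{-n}\le\eta(t),\qquad\quad t\ge2\delta_n\ \Rightarrow\ \sigma_n(t)=\theta_n.\tag{3.3}$$

*Step 4. The correction.* Fix $(z,v)\in Q\times\mathbb R$. For $t\in(0,1]$ and $p\in\mathbb R$, put
$$D(t,p)=\sum_{n\ge1}m_n(t)A_n(z,p)-t+v.$$
This function is nondecreasing and right continuous in $p$. By (3.1) and (3.3), the series has its sum in $[p-\eta(t),p]$. So we may define
$$q(t)=q(t,z,v)=\min\{p:D(t,p)\ge0\},$$
and we have
$$q(t)\le p\iff D(t,p)\ge0,\qquad\quad v-\eta(t)\le t-q(t)\le v.\tag{3.4}$$

Summation by parts rewrites the series as $A_1+\sum_{n\ge2}\sigma_n(t)(A_n-A_{n-1})$. Its Lipschitz constant in $t$ is thus at most $\sum_{n\ge2}2n\,10^{1-n}=\frac{38}{81}<\frac12$. Hence, for $0<t<t+r\le1$,
$$\tfrac12r\le D(t,p)-D(t+r,p)\le\tfrac32r.\tag{3.5}$$
In particular $q$ is nondecreasing in $t$. We set
$$H(\epsilon,z,v)=\int_0^\epsilon\big(t-q(t,z,v)\big)\,dt,\qquad h_\epsilon(x)=H(\epsilon,\Phi(x),g(x))-\epsilon g(x),$$
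and write $q_x(t)=q(t,\Phi(x),g(x))$.

The next two lemmas give the regularity of this correction.

**Lemma 3.4.** *For $0<t<t+r\le1$ one has $0\le q(t+r)-q(t)\le30\,\omega(r)$.*

*Proof.* Keeping only the terms of index at least $n$ and using (3.1), we get
$$D(t,p+10^{-n})-D(t,p)\ge10^{-n}\sigma_n(t)\ge\lambda_n.\tag{3.6}$$
Let $n\ge1$ be the least integer with $\lambda_n<\frac32r$. By (3.2), $10^{-n}\le\omega(\frac32r)\le\frac32\omega(r)$.

If $n\ge2$, then (3.5) and (3.6) give
$$D(t+r,q(t)+10^{1-n})\ge\lambda_{n-1}-\tfrac32r\ge0,$$
so $q(t+r)-q(t)\le10^{1-n}$. If $n=1$, then (3.4) gives $q(t+r)-q(t)\le2$. In both cases the increment is at most $20\cdot10^{-n}\le30\,\omega(r)$. □

**Lemma 3.5.** *For $\epsilon>0$, the function $H(\epsilon,z,\cdot)$ is strictly increasing, and*
$$|H(\epsilon,z,v)-H(\epsilon,z',v')|\le240\,\epsilon\,d(z,z')+24\,\epsilon\,|v-v'|.$$

*Proof.* The integrand $t-q(t,z,v)$ is nondecreasing in $v$. If $v<v'$, then by (3.4) it is strictly larger at $v'$ than at $v$ for all $t<v'-v$. This proves the first assertion.

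For $e\ge0$ we have $\lfloor p\rfloor_{n,c+e}=\lfloor p-e\rfloor_{n,c}+e$. The function $\lfloor p\rfloor_{n,c}-\lfloor p-e\rfloor_{n,c}$ of $p$ is nonnegative and $10^{-n}$-periodic, with mean $e$. So the mean of $|\lfloor p\rfloor_{n,c+e}-\lfloor p\rfloor_{n,c}|$ is at most $2e$. Since $\int_0^1|c(z,\xi)-c(z',\xi)|\,d\xi\le d(z,z')$, every bounded interval $P$ satisfies
$$\int_P|A_n(z,p)-A_n(z',p)|\,dp\le2\,(|P|+10^{-n})\,d(z,z').\tag{3.7}$$

Fix $\tau\in(0,1]$, and let $\overline m_n$ be the maximum of $m_n$ on $[\tau/2,\tau]$. On this interval, $\sigma_n$ does not change if $\delta_n$ is replaced by $\min(\delta_n,\tau)$. Hence
$$\overline m_n\le\theta_n-\theta_{n+1}+\frac4\tau\big(\min(\delta_n,\tau)-\min(\delta_{n+1},\tau)\big),\qquad\sum_n\overline m_n\le5.$$
By (3.3), $\overline m_n>0$ implies $10^{-n}\le\tau$. Put
$$B(p)=\sum_n\overline m_n|A_n(z,p)-A_n(z',p)|,\qquad P=[-v,2\tau-v].$$
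Then (3.7) gives $\int_PB\le30\,\tau\,d(z,z')$.

For $t\in[\tau/2,\tau]$, both $q(t,z,v)$ and $q(t,z',v)$ lie in $P$. If $p$ lies strictly between them, one of the two corresponding values of $D(t,p)$ is negative and the other is not. Both then have absolute value at most $B(p)$. For a fixed $p$, (3.5) shows that this happens on a set of $t$ of measure at most $4B(p)$. By Fubini's theorem,
$$\int_{\tau/2}^\tau|q(t,z,v)-q(t,z',v)|\,dt\le120\,\tau\,d(z,z').$$

If $|v-v'|\le\tau$, the same argument with $B=|v-v'|$ and an interval $P$ of length $3\tau$ gives
$$\int_{\tau/2}^\tau|q(t,z',v)-q(t,z',v')|\,dt\le12\,\tau\,|v-v'|.$$
If $|v-v'|>\tau$, this still holds, since the integrand is at most $2|v-v'|$ by (3.4). Now sum over $\tau=2^{-j}\epsilon$, $j\ge0$. □

The following lemma replaces the twist condition. The staircases $q_x$ and $q_{x'}$ of two distinct points may meet. When they do, their maximum must rise, up to a constant factor, as fast as Lemma 3.4 permits.

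**Lemma 3.6.** *Let $x\ne x'$ and $t\in(0,1)$. There is $\beta>0$ such that*
$$\max(q_x,q_{x'})(t+r)-\min(q_x,q_{x'})(t)\ge\beta\,\omega(r)\qquad(0<r\le1-t).\tag{3.8}$$

*Proof.* Take $\gamma$ from Lemma 3.3, and choose $n_0\ge2$ with $2\delta_{n_0}\le t$. Given $r$, let $n$ be the least integer $\ge n_0$ such that $\lambda_n\le r/2$.

Suppose that the left side of (3.8) is less than $\gamma10^{-n}$. Put $b=\max(q_x,q_{x'})(t+r)$, and choose $a<\min(q_x,q_{x'})(t)$ with $b-a<\gamma10^{-n}$. The interval $[a,b]$ misses one of the sets $Z_n(\Phi(x))$, $Z_n(\Phi(x'))$, say the first. Consider $D$ for $(z,v)=(\Phi(x),g(x))$.

For $j\le n$ we have $A_j(z,b)=A_j(z,a)$, because $Z_j(z)\subset Z_n(z)$. For $j>n$ we have $A_j(z,b)-A_j(z,a)\le10^{-n}$ by (3.1). Therefore (3.3) gives
$$D(t,b)-D(t,a)\le10^{-n}\sigma_n(t)=\lambda_n\le r/2.$$
On the other hand, (3.4) and (3.5) give $D(t,a)<0$ and $D(t,b)\ge D(t+r,b)+r/2\ge r/2$. This is a contradiction, so the left side of (3.8) is at least $\gamma10^{-n}$.

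If $n>n_0$, then $r/2<\lambda_{n-1}$, and (3.2) gives $\omega(r)\le2\omega(r/2)\le20\cdot10^{-n}$. If $n=n_0$, we use $\omega(r)\le1$. In both cases $\omega(r)\le10^{n_0-n}$, so $\beta=\gamma10^{-n_0}$ is suitable. □

**Lemma 3.7.** *Let $E\subset(0,1)$. For each $s\in E$, let $a_s,b_s$ be nondecreasing real functions on $(0,1]$ with $a_s(s)\le b_s(s)$, and let $\beta_s>0$. Assume that*

(i) *$\max(a_s,b_s)(s+r)-a_s(s)\ge\beta_s\,\omega(r)$ for $s\in E$ and $0<r\le1-s$;*

(ii) *$\int_s^ta_s\le\int_s^ta_t$ and $\int_s^tb_s\le\int_s^ta_t$ whenever $s<t$ belong to $E$.*

*Then $E$ is $\omega$-thin.*

*Proof.* Put $\pi(s)=a_s(s)$. Let $s<t$ belong to $E$, and let $e$ be either $a_s$ or $b_s$. By monotonicity and (ii),
$$\frac12\Big(\pi(s)+e\Big(\frac{s+t}2\Big)\Big)\le\frac1{t-s}\int_s^te\le\frac1{t-s}\int_s^ta_t\le\pi(t).$$
Thus $e(\frac{s+t}2)-\pi(s)\le2(\pi(t)-\pi(s))$ for both choices of $e$. Now (i) gives
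$$\beta_s\,\omega(t-s)\le2\beta_s\,\omega\Big(\frac{t-s}2\Big)\le4\big(\pi(t)-\pi(s)\big).$$
By telescoping, the set $\{s\in E:\beta_s\ge1/N,\ |\pi(s)|\le N\}$ has $\omega$-variation at most $8N^2$. These sets, for $N=1,2,\dots$, cover $E$. □

*Proof of Theorem 3.1.* We have $h_\epsilon(x)=\int_0^\epsilon u(t,x)\,dt$, where $u(t,x)=t-q_x(t)-g(x)$ and $u(0,x)=0$. By (3.4), $|u(t,x)|\le\eta(t)\le t$, which proves (1). This bound, Lemma 3.4 and the inequality $r\le\omega(r)$ on $[0,1]$ show that the family is of class $C^{1,\omega}$ with $L=30$.

Assertion (2) follows from Lemma 3.5. In the Lipschitz case we use
$$d(\Phi(x),\Phi(x'))\le\sum_{i\ge1}i\,10^{-i}\rho(x,x')=\tfrac{10}{81}\,\rho(x,x').$$

To prove (3), let $f\in\mathcal F(X)$ and $\epsilon\in(0,1)$. The infimum of $F_\epsilon$ is finite. Since $f$ is bounded below and $h_\epsilon$ is bounded, a minimizing sequence $(x_j)$ eventually stays in a sublevel set of $g$. This set is compact, and it is metrizable because $\Phi$ embeds it in $Q$. Along a subsequence, $x_j\to\bar x$ and $g(x_j)\to v\ge g(\bar x)$. By Lemma 3.5,
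$$\inf F_\epsilon\ge f(\bar x)+H(\epsilon,\Phi(\bar x),v)\ge F_\epsilon(\bar x),$$
and the last inequality is strict if $v>g(\bar x)$. So $\bar x$ is a minimizer and $v=g(\bar x)$.

The same reasoning applies to every subsequence of $(x_j)$. Consequently, if the minimizer is unique, then the problem is well-posed and $g(x_j)\to g(\bar x)$. Thus $E(f)$ is the set of parameters with at least two minimizers.

Let $s<t$, let $x$ minimize $F_s$, and let $y$ minimize $F_t$. Adding $F_s(x)\le F_s(y)$ and $F_t(y)\le F_t(x)$ eliminates $f$ and gives
$$\int_s^tq_x\le\int_s^tq_y.\tag{3.9}$$
For each $s\in E(f)$, choose distinct minimizers $x,x'$ of $F_s$ with $q_x(s)\le q_{x'}(s)$, and set $a_s=q_x$, $b_s=q_{x'}$. By (3.8) and (3.9), Lemma 3.7 applies. Hence $E(f)$ is $\omega$-thin. □

## 4. Optimality of the exceptional sets

We now show that the $\omega$-thin sets cannot be avoided. A *continuum* will mean a compact connected metric space with more than one point. Throughout this section we assume that

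$(B)$ $X$ is a compact metric space containing a continuum which is not an arc.

**Theorem 4.1.** *Assume $(B)$, and let $\omega$ be a modulus with $\omega(0+)=0$. Let $(R_t)_{t\in I_0}$ be a family of continuous functions on $X$, of class $C^{1,\omega}$ on a nondegenerate compact interval $I_0$. Then there are a nondegenerate compact interval $I\subset I_0$ and $\kappa>0$ with the following property. For every $E\subset I$ with $V_\omega(E)\le\kappa$, there is a continuous $f$ such that $f+R_t$ has at least two minimizers for every $t\in E$.*

*If $\partial_tR_t$ is nonconstant on some simple closed curve of $X$ at $t=t_0$, then $I$ may be taken to be a neighbourhood of $t_0$ in $I_0$.*

We shall use two facts from continuum theory. A continuum which is not locally connected contains a continuum $C$ which is the Hausdorff limit of subcontinua disjoint from $C$ [15, 5.12]. A locally connected continuum other than an arc contains a simple closed curve or a simple triod, that is, three arcs meeting only at a common endpoint [15, 8.40].

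**Lemma 4.2.** *Assume $(B)$, and let $u:I_0\times X\to\mathbb R$ be continuous. There is a nondegenerate compact interval $I\subset I_0$ for which one of the following holds:*

(a) *two distinct points $x,x'$ satisfy $u(t,x)=u(t,x')$ for all $t\in I$;*

(b) *there is a nondegenerate compact interval $J$ such that the equation $u(t,x)=p$ has at least two solutions $x$ for every $(t,p)\in I\times J$.*

*If $u(t_0,\cdot)$ is nonconstant on a simple closed curve, then* (b) *holds with $I$ a neighbourhood of $t_0$ in $I_0$.*

*Proof.* Suppose that there are disjoint continua $K,K'\subset X$ such that $u(t_0,K)\cap u(t_0,K')$ has nonempty interior. Take $J$ in this interior. By the intermediate value theorem, $J\subset u(t,K)\cap u(t,K')$ for $t$ near $t_0$, and (b) holds.

If $u(t_0,\cdot)$ is nonconstant on a simple closed curve, take two points of the curve with different values. The two arcs joining them, slightly shortened at both ends, give $K$ and $K'$. This proves the last assertion.

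Now assume that (a) fails for every $I$. Then, for each continuum $C\subset X$, the set of $t$ such that $u(t,\cdot)$ is nonconstant on $C$ is open and dense in $I_0$. This settles the case where $X$ contains a simple closed curve.

If $X$ contains a simple triod with vertex $o$, choose $t_0$ such that $u(t_0,\cdot)$ is nonconstant on all three legs. Either two legs carry values greater than $u(t_0,o)$, or two legs carry smaller values. These two legs, slightly shortened at $o$, give $K$ and $K'$.

In the remaining case, $X$ contains a continuum $C$ which is a limit of continua $C_n$ disjoint from it. Choose $t_0$ such that $u(t_0,\cdot)$ is nonconstant on $C$. The intervals $u(t_0,C_n)$ converge to $u(t_0,C)$, so we may take $K=C$ and $K'=C_n$ with $n$ large. □

*Proof of Theorem 4.1.* With $u$ and $L$ as in Definition 2.1,
$$|R_t(x)-R_s(x)-u(s,x)(t-s)|\le L|t-s|\,\omega(|t-s|).\tag{4.1}$$
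So $u(s,\cdot)$ is a uniform limit of continuous functions. It follows that $u$ and $R$ are jointly continuous, and Lemma 4.2 applies.

In case (a), $R_t(x)-R_t(x')$ is constant on $I$. Set $f(y)=\max_{t\in I}(R_t(x)-R_t(y))$. For every $t\in I$ we have $f+R_t\ge R_t(x)$ on $X$, with equality at $x$ and at $x'$. Any $\kappa$ is then suitable.

In case (b), write $J=[p_0-2L\kappa,p_0]$, which defines $\kappa$. Let $E\subset I$ be nonempty with $V_\omega(E)\le\kappa$. Since $\omega$ is continuous, passing to the closure does not change the variation, so we take $E$ compact.

For $s\in E$ put $V(s)=V_\omega(E\cap(-\infty,s])$. Then $0\le V\le\kappa$ and
$$V(t)-V(s)\ge\omega(t-s)\qquad(s<t\text{ in }E).\tag{4.2}$$
Extend $V$ affinely across the gaps of $E$. For $s<t$ in $E$ and $\tau\in[s,t]$, we have
$$V(\tau)-V(s)\ge\frac{\tau-s}{t-s}\,\omega(t-s),\qquad V(t)-V(\tau)\ge\frac{t-\tau}{t-s}\,\omega(t-s).$$
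For $\tau\in E$ this follows from (4.2) and the concavity of $\omega$. It extends to the gaps, on which both sides are affine.

Set $p=p_0-2LV$ and $w(t)=\int_{\min E}^tp$. Integrating the two inequalities, we obtain, for all $s,t\in E$ in either order,
$$w(t)\le w(s)+p(s)(t-s)-L|t-s|\,\omega(|t-s|).\tag{4.3}$$
Define the continuous function
$$f(x)=\max_{t\in E}\big(w(t)-R_t(x)\big).$$

Fix $s\in E$. Clearly $f+R_s\ge w(s)$ on $X$. If $u(s,x)=p(s)$, then (4.1) and (4.3) give $w(t)-R_t(x)\le w(s)-R_s(x)$ for all $t\in E$. Thus $f(x)+R_s(x)=w(s)$, and $x$ is a minimizer. Since $p(s)\in J$, there are at least two such points. □

Theorems 3.1 and 4.1 together give the following characterization. Recall that a $\sigma$-ideal is a family of sets closed under taking subsets and countable unions.

**Theorem 4.3.** *Assume $(B)$. Let $g$ be continuous, let $\omega$ be any modulus, and let $\mathcal J$ be a translation invariant $\sigma$-ideal of subsets of $\mathbb R$. Then* (i)–(iii) *are equivalent.*

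(i) *For some family $(h_\epsilon)_{0\le\epsilon\le1}$ of continuous functions, of class $C^{1,\omega}$, one has $E(f)\in\mathcal J$ for all continuous $f$.*

(ii) *For some such family with $|h_\epsilon|\le e^{-1/\epsilon}$, one has $E(f)\in\mathcal J$ for all $f\in\mathcal F(X)$.*

(iii) *$\mathcal J$ contains every set of finite $\omega$-variation.*

*Proof.* (iii)⇒(ii). Apply Theorem 3.1 if $\omega(t)/t\to+\infty$. Otherwise $\mathcal J$ contains all sets, and $h=0$ is suitable.

(ii)⇒(i) is clear.

(i)⇒(iii). Put $R_\epsilon=\epsilon g+h_\epsilon$. The choice $f=-R_{1/2}$ shows that $\mathcal J$ contains a singleton, hence all countable sets. This suffices if $\omega(0+)>0$.

If $\omega(0+)=0$, take $I\subset(0,1)$ and $\kappa$ from Theorem 4.1. Let $V_\omega(E)<\infty$, and define $V$ on $E$ as in that proof. By (4.2), each set $\{s\in E:j\kappa\le V(s)<(j+1)\kappa\}$ has variation at most $\kappa$. Cut these sets into countably many pieces of diameter less than $|I|$. Each piece has a translate in $I$, and this translate lies in $E(f)$ for some continuous $f$. Hence $E\in\mathcal J$. □

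**Corollary 4.4.** *Assume $(B)$, let $g$ be continuous, and consider families $(h_\epsilon)_{0\le\epsilon\le1}$ of continuous functions.*

(1) *Some family which is Lipschitz in $\epsilon$ makes $E(f)$ countable for all $f\in\mathcal F(X)$.*

(2) *If $\epsilon\mapsto h_\epsilon$ is a $C^1$ curve in $C(X)$, then $E(f)$ contains a Cantor set for some continuous $f$.*

(3) *Let $0<\alpha<1$. Some family of class $C^{1,\alpha}$ gives $\dim_HE(f)\le\alpha$ for all $f\in\mathcal F(X)$. Every family of this class gives $\dim_HE(f)\ge\alpha$ for some continuous $f$.*

(4) *If $\omega(t)/t\to+\infty$, some family of class $C^{1,\omega}$ makes every $E(f)$ null and meagre. For every family of class $C^{1,1}$, the set $E(f)$ contains an interval for some continuous $f$.*

*Proof.* The existence statements follow from Theorem 3.1 and Lemma 2.3. For the others, take $I\subset(0,1)$ and $\kappa$ from Theorem 4.1, with the modulus indicated below.

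In (2), the derivative is uniformly continuous, so the family is of class $C^{1,\omega}$ for some $\omega$ with $\omega(0+)=0$. Apply Lemma 2.3(iii) with $\ell_0\le|I|$, $\ell_{n+1}\le\ell_n/3$ and $\sum2^n\omega(\ell_n)\le\kappa$.

In (3), take $\omega(t)=t^\alpha$ and $\ell_n=(2^{-n}(n+1)^{-2})^{1/\alpha}$. The corresponding Cantor set has finite variation. An interval of length in $[\ell_{n+1},\ell_n)$ has mass at most $2^{1-n}$ for the natural measure on this set, and $2^{1-n}=O(\ell_{n+1}^{\alpha'})$ for every $\alpha'<\alpha$. By the mass distribution principle, the set has dimension at least $\alpha$. A small homothetic copy of it lies in $I$ and has variation at most $\kappa$.

In (4), take $\omega(t)=t$ and a subinterval of $I$ of length at most $\kappa$. □

For smooth negligible corrections, the bad interval can be placed next to $0$.

**Corollary 4.5.** *Let $X$ be compact metric, and let $g$ be continuous and nonconstant on some simple closed curve of $X$. Let $(h_\epsilon)_{0\le\epsilon\le1}$ be a family of continuous functions, of class $C^{1,1}$, with $h_\epsilon(x)=o(\epsilon)$ for each $x$. Then there is a continuous $f$ such that $f+\epsilon g+h_\epsilon$ has at least two minimizers for all sufficiently small $\epsilon$.*

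*Proof.* The derivative of $\epsilon g+h_\epsilon$ at $\epsilon=0$ is $g$. Apply the last assertion of Theorem 4.1 with $t_0=0$. □

**Example 4.6.** a) On $X=[-1,1]\times[1,2]$, take $g=x_1$, $h_\epsilon=\epsilon^2x_2$ and the convex function $f=x_1^2/(4x_2)$. Then $F_\epsilon=(x_1+2\epsilon x_2)^2/(4x_2)$ has a segment of minimizers for every $\epsilon\in(0,1/4]$.

b) The arc must be excluded in $(B)$. On $X=[0,1]$, take $g(x)=x$ and $h=0$. Each minimizer of $F_\epsilon$ is a supergradient of the concave function $\epsilon\mapsto\min F_\epsilon$, so every $E(f)$ is countable.

## 5. The nonconvex case in reflexive spaces

Since Theorem 3.1 does not require $g$ to be continuous, it applies to a power of the norm in the weak topology. This gives a counterpart of [13, Corollary 5.4] without convexity. A norm has the *Kadec–Klee property* if $x_j\rightharpoonup x$ and $\|x_j\|\to\|x\|$ imply $\|x_j-x\|\to0$.

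**Corollary 5.1.** *Let $X$ be a separable reflexive Banach space with a Kadec–Klee norm, and let $x_0\in X$ and $p\ge1$. There is a family $(h_\epsilon)$, Lipschitz in $(\epsilon,x)$ on bounded sets and satisfying $|h_\epsilon|\le e^{-1/\epsilon}$, with the following property. Let $f$ be any proper, weakly sequentially lsc function bounded below, and put*
$$F_\epsilon(x)=f(x)+\epsilon\|x-x_0\|^p+h_\epsilon(x).$$

(1) *$(F_\epsilon,X)$ is Tikhonov well-posed in the norm topology for all but countably many $\epsilon\in(0,1)$.*

(2) *Assume that $S=\operatorname{argmin}f\neq\emptyset$. If $\epsilon_j\to0$ in $(0,1)$ and $x_j$ minimizes $F_{\epsilon_j}$, then a subsequence of $(x_j)$ converges in norm to a point of $S$ nearest to $x_0$.*

*Proof.* Apply Theorem 3.1 to the weak topology, with $g=\|\cdot-x_0\|^p$, $\omega=\omega_0$, and the norm distance as $\rho$. Countably many continuous linear functionals give $(A_1)$. Outside $E(f)$, minimizing sequences converge weakly and their values under $g$ converge to that of the limit. The Kadec–Klee property gives (1).

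For (2) we argue as in [13, Theorem 3.2]. For each $a\in S$,
$$f(x_j)+\epsilon_jg(x_j)\le\min f+\epsilon_jg(a)+o(\epsilon_j).$$
Hence $\limsup g(x_j)\le\inf_Sg$ and $f(x_j)\to\min f$. A subsequence converges weakly to some $\bar x\in S$. Along it, $g(x_j)\to g(\bar x)=\inf_Sg$, so the convergence is strong. □

The usual variational principles need completeness rather than compactness. The next result shows that this is no longer so when the perturbations are chosen before $f$. In particular, in infinite dimension, weak lower semicontinuity cannot be replaced by norm lower semicontinuity in Corollary 5.1.

**Proposition 5.2.** *Let $X$ be metrizable, and let $g:X\to\mathbb R$ be lsc and bounded below, but not inf-compact. Let $h_\epsilon(x)$ be uniformly bounded and measurable in $\epsilon$. For every $\delta>0$ there is $f\in\mathcal F(X)$ such that $f+\epsilon g+h_\epsilon$ has no minimizer for a set of $\epsilon\in(0,1)$ of measure at least $1-\delta$.*

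*Proof.* Some sublevel set of $g$ contains a sequence of distinct points $x_n$ without cluster point in $X$. The functions $\zeta_n(\epsilon)=\epsilon g(x_n)+h_\epsilon(x_n)$ take their values in a compact interval $M$. By the fundamental theorem on Young measures [16, Chapter 6], after passing to a subsequence there is a measurable family of probability measures $\nu_\epsilon$ on $M$ such that
$$\int_0^1\psi(\epsilon,\zeta_n(\epsilon))\,d\epsilon\to\int_0^1\!\!\int_M\psi(\epsilon,y)\,d\nu_\epsilon(y)\,d\epsilon$$
for every bounded $\psi$ measurable in $\epsilon$ and continuous in $y$.

Let $m(\epsilon)=\min\operatorname{supp}\nu_\epsilon$. The choice $\psi=(m(\epsilon)-y)_+$ shows that $(m-\zeta_n)_+\to0$ in $L^1$. Passing to a further subsequence, we may assume that $\{\zeta_n<m-1/n\}$ has measure at most $2^{-n}\delta$ for every $n\ge1$.

Put $\ell=\liminf\zeta_n$. Then $(\ell-\zeta_n)_+\to0$ pointwise, and the choice $\psi=(\ell(\epsilon)-y)_+$ gives $\ell\le m$ almost everywhere.

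Set $f(x_n)=2/n$ and $f=+\infty$ elsewhere. This function belongs to $\mathcal F(X)$. Outside a set of measure at most $\delta$, we have $F_\epsilon(x_n)>m(\epsilon)$ for every $n$, while $\liminf F_\epsilon(x_n)\le m(\epsilon)$. So the infimum is not attained. □

**Remark 5.3.** Hypothesis $(A_1)$ is also necessary if $R_\epsilon=\epsilon g+h_\epsilon$ is to be jointly continuous. Indeed, suppose that $E(f)\neq(0,1)$ whenever $f$ is the indicator function of a pair of points. Then the functions $R_\epsilon$ with rational $\epsilon$ separate the points of $X$.

## 6. Application to saddle functions

The proof that $E(f)$ is thin used the objective only through (3.9), and a similar inequality holds for saddle points. Following [3], the saddle problem of $F$ on $X\times Y$ is *well-posed* if $F$ has a unique saddle point and every sequence along which
$$W(x,y)=\sup_YF(x,\cdot)-\inf_XF(\cdot,y)$$
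tends to $0$ converges to that point.

**Theorem 6.1.** *Let $X,Y$ be compact metric spaces, and let $g^1\in C(X)$, $g^2\in C(Y)$. Let $h^1,h^2$ be the corresponding corrections constructed in Section 3, for a modulus with $\omega(t)/t\to+\infty$. Let $f:X\times Y\to\mathbb R$ be lsc in $x$ and upper semicontinuous in $y$, and put*
$$F_\epsilon(x,y)=f(x,y)+\epsilon\big(g^1(x)-g^2(y)\big)+h^1_\epsilon(x)-h^2_\epsilon(y).$$
*Then, for all $\epsilon\in(0,1)$ outside an $\omega$-thin set, the saddle problem of $F_\epsilon$ is well-posed if and only if*
$$\inf_X\sup_YF_\epsilon=\sup_Y\inf_XF_\epsilon.$$

*Proof.* The equality is clearly necessary. When it holds, the lsc function $W$ has minimum $0$ on the compact space $X\times Y$. Its zero set is the set of saddle points, which is a product. The problem is well-posed exactly when this set is a singleton. So it suffices to show that the set $E$ of parameters with several saddle points is $\omega$-thin.

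Let $(x,y)$ and $(x',y')$ be saddle points for parameters $s<t$, respectively. Adding $F_s(x,y')\le F_s(x',y)$ and $F_t(x',y)\le F_t(x,y')$, we get
$$\int_s^t(q^1_x+q^2_y)\le\int_s^t(q^1_{x'}+q^2_{y'}).$$

For $s\in E$, the product structure gives two saddle points which differ in exactly one coordinate. Let $a_s,b_s$ be their functions $q^1+q^2$, ordered so that $a_s(s)\le b_s(s)$. The inequality above is condition (ii) of Lemma 3.7. Condition (i) follows from Lemma 3.6, because adding the same nondecreasing function to both staircases preserves (3.8). Hence $E$ is $\omega$-thin. □

**Remark 6.2.** The corrections need not be convex, and Theorem 6.1 does not assert that saddle points exist. It shows that, outside a thin set (a countable set when $\omega=\omega_0$), a duality gap is the only obstacle to well-posedness.
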